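# Ranked bandits beyond $1-1/e$: near-optimal diverse rankings for arbitrary users

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the relevance of different documents may be arbitrarily correlated, the standard algorithms for ranked bandits guarantee only a $1-1/e$ fraction of the optimal number of clicks. We study how many users it takes to close this gap. With $n$ documents and $k$ slots, exhaustive exploration costs $n^{O(k)}$ clicks, and approximate inclusion–exclusion reduces this to $n^{O(\sqrt k)}$. We break the square-root barrier. For every fixed $\varepsilon>0$ and every sequence of users, our algorithm collects a $1-\varepsilon$ fraction of the clicks of the best ranking in hindsight, up to an additive loss of $\exp(O(k^{1/3}\log^{4/3}n))$ that does not grow with time. The result extends to infinite collections in metric spaces, and it gives the same bound on the number of value queries needed to approximate maximum coverage within $1-\varepsilon$. Some slack is necessary: in a metric space of dimension $d$, the best uniform rate of convergence to the exact optimum, or even to the greedy ranking, is $T^{-1/(kd+2)}$.

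## 1 Introduction

The users who issue a search query want different things, and a good result list has something for most of them. Two documents that appeal to the same users are worth little more than one. A learner that sees only clicks must therefore discover how the audiences of the documents overlap.

The *ranked bandit* model of Radlinski et al. (2008) and Streeter and Golovin (2008) isolates this task. In each round an algorithm shows $k$ out of $n$ documents, and the user clicks on the first one that interests her, if any. Running a separate bandit algorithm in each slot earns a $1-1/e$ fraction of the optimal number of clicks after polynomially many rounds. Slivkins, Radlinski and Gollapudi (2010) placed the documents in a metric space and removed the dependence on $n$. They also observed that $(1-1/e)\,\mathrm{OPT}$ is a weak benchmark, and asked for convergence rates against a stronger one.

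The usual reason for stopping at $1-1/e$ is that doing better is NP-hard (Feige, 1998). This says nothing about the number of users needed, and users are the resource that a bandit algorithm is meant to save. The query lower bounds for submodular maximization do not answer the question either, because click probabilities form a coverage function, a special kind of submodular function.

There is a classical way to exploit coverage. The probability of a union of $k$ events is approximately determined by intersections of $O(\sqrt k)$ of them (Linial and Nisan, 1990). So $n^{O(\sqrt k)}$ statistics approximate the value of every ranking. The order $\sqrt k$ is optimal for approximate inclusion–exclusion, and $2^{\Omega(\sqrt k)}$ intersections are needed even if they are chosen adaptively (Gao and Gao, 2026). We are not aware of any better bound for ranked bandits over large collections.

**Our contributions.** First, we show that finding a near-optimal ranking is cheaper than this barrier suggests. For every sequence of users and at every time $T$, our algorithm achieves

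$$
\mathbb E[\#\text{clicks}]\ \ge\ (1-\varepsilon)\,\mathrm{OPT}_T-\exp\!\big(O_\varepsilon(k^{1/3}\log^{4/3}n)\big),
$$

where $\mathrm{OPT}_T$ counts the clicks of the best fixed ranking. This improves on $n^{O(\sqrt k)}$ whenever $\log n=o(\sqrt k)$.

The main idea is to look for independence in the algorithm's own distribution over rankings, since the users offer none. We split this distribution into classes within which a few documents can be strongly correlated with only a small part of a ranking. Approximate inclusion–exclusion is needed only on that part.

Second, we derive two consequences. In the metric model of Slivkins et al., for fixed dimension and accuracy, $\exp(\tilde O(k^{1/3}))$ rounds suffice to come within $\varepsilon$ of the optimum, however many documents there are. For maximum coverage, we obtain a $(1-\varepsilon)$-approximation from $\exp(O_\varepsilon(k^{1/3}\log^{4/3}n))$ value queries on feasible sets.

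Third, we determine the uniform convergence rate against the exact optimum and against the greedy optimum. Its exponent is $1/(kd+2)$ in both cases. Slivkins et al. conjectured a guarantee against the greedy optimum that avoids the factor $k$ in this exponent. Our lower bound shows that any such guarantee must depend on the instance.

These results concern information, not computation. Our algorithm keeps a weight for every ranking, and its constants are too large to help with short lists. We also do not settle whether polynomially many rounds suffice for fixed $\varepsilon$.

**Map of the paper.** Section 2 reviews related work and Section 3 defines the model. Section 4 states the structural result behind the algorithm, which is given in Section 5. The guarantees are in Section 6. The two longer proofs are deferred to Sections 7 and 8, and Section 9 lists open questions.

## 2 Related work

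**Ranked bandits.** The guarantees of Radlinski et al. (2008) and Streeter and Golovin (2008) hold for arbitrary user sequences, with benchmark $(1-1/e)\,\mathrm{OPT}_T$. Slivkins et al. (2010) combine this approach with Lipschitz bandits (Kleinberg et al., 2008). They prove rates against the same benchmark, and convergence to the greedy optimum without a rate. Cascading bandits (Kveton et al., 2015) reach the exact optimum by assuming that documents are relevant independently.

**Coverage and submodular maximization.** For general monotone submodular functions, beating $1-1/e$ by a constant requires a number of value queries exponential in $k$ (Nemhauser and Wolsey, 1978; Vondrák, 2013). For explicitly given coverage functions, it cannot be done in time $g(k)N^{o(k)}$ on inputs of size $N$, assuming Gap-ETH (Manurangsi, 2020). Our bound therefore cannot extend to all submodular functions, and under that hypothesis it cannot become a bound on running time.

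**Techniques.** We use the polynomial approximation of OR from Linial and Nisan (1990) and Nisan and Szegedy (1994). Expanding a union by its first true event, and then approximating the cofactors, is the opening step of Bazzi (2009). Our partition lemma is a density-increment argument. It is related to the extraction of spread families (Alweiss et al., 2021) and to correlation rounding (Barak et al., 2011).

Balancing a decomposition against a square-root degree also produces cube roots in Klivans and Servedio (2004) and Diakonikolas et al. (2025). The latter work learns disjunctions agnostically in time $2^{\tilde O(n^{1/3})}$. There the cube root is taken of the number of variables, which corresponds to the size of our collection. Here it is taken of the length of the list.

## 3 Problem formalization

**Ranked bandits.** Let $X$ be a set of $n\ge\max(k,2)$ documents. A user is a relevance vector $\pi:X\to\{0,1\}$. In round $t$ the algorithm shows a list of $k$ documents to user $\pi_t$. It observes the position of the first relevant document, or that there is none. For $S\subset X$ write

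$$
Z_S(\pi)=\prod_{x\in S}(1-\pi(x)),\qquad \pi(S)=\prod_{x\in S}\pi(x).
$$

A list with document set $S$ is clicked exactly when $Z_S=0$, so we identify rankings with $k$-element sets. The sequence $\pi_1,\pi_2,\ldots$ is arbitrary and fixed in advance, and

$$
\mathrm{OPT}_T=\max_{|S|=k}\ \sum_{t\le T}\big(1-Z_S(\pi_t)\big).
$$

**Probes.** A *probe* $q$ is a distribution over sets of at most $k$ documents. Let $\mathrm{hit}_q(\pi)=1-\mathbb E_{G\sim q}Z_G(\pi)$. To run a probe, draw $G\sim q$, put it at the top of the list, fill the remaining slots arbitrarily, and record whether the click falls in $G$. The recorded bit has mean $\mathrm{hit}_q(\pi)$. Our algorithm uses no other feedback.

**Metric spaces.** In the *$k$-slot Lipschitz MAB problem* of Slivkins et al., users are drawn independently from an unknown distribution. Let $f(S)=1-\mathbb E Z_S$ and $\mathrm{OPT}=\sup_{|S|\le k}f(S)$. The collection may be infinite, and it carries a known metric $D$. The distribution is *conditionally L-continuous*: whenever $\Pr[Z_S=1]>0$,

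$$
\big|\,\mathbb E[\pi(x)-\pi(y)\mid Z_S=1]\,\big|\le D(x,y)\qquad\text{for all }x,y\in X. \tag{1}
$$

The space has dimension $d$ with constant $\alpha$ if, for each $\rho\in(0,1]$, it is covered by at most $\alpha\rho^{-d}$ closed balls of radius $\rho$. The *performance* of an algorithm is $\mathbb E[\#\text{clicks}]/T$. A *greedy ranking* fills the slots from the top, each time maximizing the increase in $f$. When it is unique, its value is the *greedy optimum*.

**Parameters.** Given $\varepsilon\in(0,\frac12]$, put

$$
\gamma=\frac\varepsilon6,\qquad \lambda=\frac{\ln(1/\gamma)}{\gamma},\qquad r=\lceil1200\lambda\rceil,\qquad \Phi=k^{1/3}(r\ln n)^{4/3}.
$$

We say that the list is *long* if $k\ln n>C_0\Phi$, where $C_0$ is a sufficiently large absolute constant. Otherwise there are only $e^{O(\Phi)}$ rankings, and we can afford to explore them all. From now on, the constants in $O(\cdot)$ are absolute.

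## 4 Optimistic surrogates for rankings

Exponential weights over all rankings would solve the problem if we could estimate all their rewards cheaply. We replace each reward by a *surrogate* that can be estimated from few probes. The surrogate of one ranking may be much too large. We require it to be nearly attainable only on average under the current weights.

**Theorem 1.** *Suppose the list is long. There is a number $W=e^{O(\Phi)}$, $W\ge1$, depending only on $n,k,\varepsilon$, with the following property. For every distribution $\nu$ of full support on rankings, one can construct a set $\mathcal Q$ of at most $W$ probes and, for each ranking $S$, a random list $\mathrm{Round}(S)$ and a function*

$$
u_S=\sum_{q\in\mathcal Q}a_{S,q}\,\mathrm{hit}_q,\qquad |a_{S,q}|\le W.
$$

*Let $c(\pi)$ be the probability that user $\pi$ clicks on $\mathrm{Round}(S)$ when $S\sim\nu$. Then for every $\pi$:*

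* *(a) $u_S(\pi)\ge(1-\gamma)(1-Z_S(\pi))$ for every ranking $S$;*
* *(b) $c(\pi)\ge(1-3\gamma)\,\mathbb E_{S\sim\nu}\,u_S(\pi)$;*
* *(c) $c(\pi)\ge 1/W$ unless $\pi\equiv0$.*

The construction uses no information about the users. We outline it here and give the proof in Section 7.

**Proof sketch.** Fix a scale $s$. We partition almost all of $\nu$ into $\exp(\tilde O(k/s))$ classes. Each class has a distribution $p$ on documents, and a random ranking from the class rarely oversamples any given set relative to $p$.

Call a small set of documents *light* if it occurs in the rankings of the class not much more often than independent sampling from $p$ would predict. We show that a typical ranking contains only $O(s)$ documents whose addition to a given light set destroys lightness. We then run inclusion–exclusion over light sets only. The exceptional documents are handled by a polynomial of degree $O_\varepsilon(\sqrt s)$.

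The expansion converges quickly for any user who finds few relevant documents among $k$ draws from $p$. The other users need not be evaluated, because giving a $\gamma$ fraction of the slots to draws from $p$ satisfies almost all of them. Taking $s\approx k^{2/3}$ balances the two costs $k/s$ and $\sqrt s$.

## 5 New approach: exponential weights on surrogates

The algorithm for long lists rebuilds the surrogates in every round. Let $\kappa=\gamma^3/W^5$, and let $\nu_1$ be uniform over all rankings.

> **Algorithm 1.** In each round $t=1,2,\ldots$:
>
> 1. Apply Theorem 1 to $\nu_t$, obtaining $\mathcal Q$, the coefficients $a_{S,q}$, and $\mathrm{Round}$.
> 2. With probability $1-\gamma$, draw $S\sim\nu_t$, show $\mathrm{Round}(S)$, and set $\hat u_t\equiv0$.
> 3. Otherwise run a uniformly random probe $q\in\mathcal Q$. If the recorded bit is $b$, set $\hat u_t(S)=b\,a_{S,q}\,|\mathcal Q|/\gamma$ for every ranking $S$.
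> 4. Set $\nu_{t+1}(S)\propto\nu_t(S)\exp(\kappa\,\hat u_t(S))$.

If the list is not long, we run Exp3 (Auer et al., 2002) with exploration rate $\gamma$ and one arm per ranking. Neither algorithm needs to know the time horizon.

## 6 Provable guarantees and discussion

**Theorem 2.** *For all $n,k$ and $\varepsilon\in(0,\frac12]$, the algorithm of Section 5 satisfies*

$$
\mathbb E[\#\text{clicks}]\ \ge\ (1-\varepsilon)\,\mathrm{OPT}_T-M
$$

*for every user sequence and every $T$, where*

$$
M=\exp\!\Big(O\Big(k^{1/3}\big(\varepsilon^{-1}\ln(1/\varepsilon)\,\ln n\big)^{4/3}\Big)\Big).
$$

**Proof.** We must show that the loss is $e^{O(\Phi)}$. With $N$ arms, Exp3 earns at least $(1-(e-1)\gamma)\,\mathrm{OPT}_T-N\ln N/\gamma$ in expectation (Auer et al., 2002, Theorem 3.1). If the list is not long, then $N\le n^k\le e^{C_0\Phi}$ and we are done.

Suppose the list is long. Write $u_{t,S}$ and $c_t$ for the functions of Theorem 1 in round $t$, evaluated at $\pi_t$. Given the past, $\hat u_t(S)$ has mean $u_{t,S}$. Also $|\hat u_t(S)|\le W^2/\gamma\le1/\kappa$, and $\hat u_t\equiv 0$ when $\pi_t\equiv0$. By (c),

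$$
\kappa\,\hat u_t(S)^2\le\frac{\gamma}{W}\,\mathbf 1[\pi_t\not\equiv0]\le\gamma\,c_t .
$$

Let $S^*$ attain $\mathrm{OPT}_T$. Since $\nu_1(S^*)\ge n^{-k}$ and $\nu_{T+1}(S^*)\le1$,

$$
\kappa\sum_{t\le T}\hat u_t(S^*)\le k\ln n+\sum_{t\le T}\ln\mathbb E_{S\sim\nu_t}\,e^{\kappa\hat u_t(S)}.
$$

Apply $e^y\le1+y+y^2$ for $|y|\le1$, then $\ln(1+y)\le y$, and take expectations. By (a) and (b),

$$
(1-\gamma)\,\mathrm{OPT}_T\le\frac{k\ln n}{\kappa}+\Big(\frac1{1-3\gamma}+\gamma\Big)\mathbb E\sum_{t\le T}c_t\le\frac{k\ln n}{\kappa}+\frac1{1-4\gamma}\,\mathbb E\sum_{t\le T}c_t .
$$

The algorithm earns at least $(1-\gamma)\,\mathbb E\sum_t c_t$ clicks, and $(1-\gamma)^2(1-4\gamma)\ge1-\varepsilon$. So we can take $M=k\ln n/\kappa=e^{O(\Phi)}$. ∎

For independent users from a fixed distribution we have $\mathbb E\,\mathrm{OPT}_T\ge T\cdot\mathrm{OPT}$. The performance is then at least $(1-\varepsilon)\,\mathrm{OPT}-M/T$.

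### 6.1 Ranked bandits in metric spaces

**Corollary 3.** *Consider the $k$-slot Lipschitz MAB problem in dimension $d$ with constant $\alpha$. Let $\varepsilon\in(0,\frac12]$ and $n_0=2\alpha(3k/\varepsilon)^d$. There is an algorithm whose performance is at least $\mathrm{OPT}-\varepsilon$ for all*

$$
T\ \ge\ \exp\!\Big(C\,k^{1/3}\big(\varepsilon^{-1}\ln(1/\varepsilon)\,\ln n_0\big)^{4/3}\Big),
$$

*where $C$ is an absolute constant.*

**Proof.** Let $Y$ be the set of centers of a cover by at most $n_0$ balls of radius $\rho=\varepsilon/(3k)$. Applying (1) with $S=\{y\}$ gives $\Pr[\pi(x)=1,\ \pi(y)=0]\le D(x,y)$, as observed by Slivkins et al. So moving each document of a ranking to a nearest center loses at most $k\rho=\varepsilon/3$.

If $|Y|\le k$, always show all of $Y$. Otherwise apply Theorem 2 to $Y$ with accuracy $\varepsilon/3$, and take $T\ge3M/\varepsilon$. ∎

For fixed $d$, $\alpha$ and $\varepsilon$, this is $\exp(\tilde O(k^{1/3}))$ rounds. Treating rankings as points of the product metric space gives $\exp(\tilde O(k))$.

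### 6.2 Maximum coverage from value queries

**Corollary 4.** *Let $F$ be a weighted coverage function on $n$ sets, over a universe of any finite size. A randomized algorithm that makes $e^{O(\Phi)}$ value queries, each on at most $k$ sets, finds $k$ sets of expected value at least $(1-\varepsilon)\max_{|S|=k}F(S)$.*

**Proof.** Query $V=\sum_xF(\{x\})$, which we may assume is positive. View each covered element as a user whose probability is its weight divided by $V$. Give the remaining probability to $\pi\equiv0$. Then $f=F/V$ and $\mathrm{OPT}\ge1/n$.

The bit recorded by a probe can be simulated with one value query. Run the algorithm of Theorem 2 with accuracy $\varepsilon/2$ for $\lceil2nM/\varepsilon\rceil$ rounds. Query every list shown and return the best one. ∎

### 6.3 The exact and greedy benchmarks

Without the slack $\varepsilon$, the worst case requires searching through essentially all rankings. This remains so if we only want to match the greedy ranking.

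**Theorem 5.** *Fix $k\ge1$, $d>0$ and $T\ge1$. There is a metric space of dimension $d$ with constant $k$ such that, for every algorithm, some conditionally L-continuous user distribution has the following properties. The greedy ranking is unique and optimal, and the performance of the algorithm after $T$ rounds is at most*

$$
\mathrm{OPT}-2^{-k-4}\,5^{-1/d}\;T^{-1/(kd+2)}.
$$

The proof is in Section 8. The exponent is optimal. Indeed, Exp3 on the rankings drawn from a $\rho$-cover loses at most $k\rho+\tilde O\big(\sqrt{\alpha^k\rho^{-kd}/T}\big)$ per round, and one can take $\rho=T^{-1/(kd+2)}$.

## 7 Proof of Theorem 1 (optimistic surrogates)

**Notation.** Put

$$
s=\big\lceil(k^2\ln^2 n/r)^{1/3}\big\rceil,\qquad \Gamma=\frac{2rk\ln n}{s},\qquad m_1=19\,r^{3/2}s^{1/2},\qquad \ell=\lceil r\log_2k\rceil .
$$

The list being long means that $k>C_0^{3/2}r^2\sqrt{\ln n}$. For large $C_0$ this gives

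$$
\Gamma\ln n\le2\Phi,\qquad m_1\le\frac{27\,\Phi}{\ln n}\le\frac k2,\qquad \gamma k\ge1,\qquad 16\,\ell^2\le k\lambda. \tag{2}
$$

For the last inequality, note that $\ell^2/\lambda=O(r\ln^2k)$ and $r=O(C_0^{-3/4}\sqrt k)$.

### 7.1 Partitioning the rankings

**Lemma 6.** *The rankings can be partitioned into classes $\mathcal C_1,\ldots,\mathcal C_L$ and a remainder $\mathcal C_0$, where $L\le\lceil n^\Gamma r\ln n\rceil$ and $\nu(\mathcal C_0)\le n^{-r}$. Each class $\mathcal C_j$ with $j\ge1$ has a distribution $p_j$ on $X$ such that $p_j(x)\ge 1/(2n)$ for all $x$, and*

$$
\Pr_{S\sim\nu}\big[\,|S\cap A|>4k\,p_j(A)+s\ \big|\ S\in\mathcal C_j\big]\le n^{-2r}\qquad\text{for every }A\subset X. \tag{3}
$$

**Proof.** Let $\mathcal F$ be the family of rankings not yet assigned to a class. Choose a nonempty $\mathcal C\subset\mathcal F$ and a distribution $p^*$ on $X$ to maximize

$$
\nu(\mathcal C)\cdot\min_{S\in\mathcal C}\ \prod_{x\in S}p^*(x)^{\Gamma/k}. \tag{4}
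$$

The maximum exists by compactness. The choice $\mathcal C=\mathcal F$ with the uniform distribution has value $n^{-\Gamma}\nu(\mathcal F)$, and the second factor in (4) is at most $1$. Hence the maximum is positive and $\nu(\mathcal C)\ge n^{-\Gamma}\nu(\mathcal F)$.

Fix $A\subset X$. Let $\mathcal C'$ consist of the $S\in\mathcal C$ with $|S\cap A|>2k\,p^*(A)+s$. Define the distribution

$$
p'(x)=\frac{p^*(x)\,e^{\mathbf 1[x\in A]}}{1+(e-1)\,p^*(A)}.
$$

The denominator is at most $e^{2p^*(A)}$. So every $S\in\mathcal C'$ satisfies $\prod_{x\in S}p'(x)\ge e^s\prod_{x\in S}p^*(x)$. The pair $(\mathcal C',p')$ cannot improve on (4), and therefore

$$
\nu(\mathcal C')\le e^{-\Gamma s/k}\,\nu(\mathcal C)=n^{-2r}\,\nu(\mathcal C).
$$

Make $\mathcal C$ the next class, and let $p_j$ be the average of $p^*$ and the uniform distribution. Since $2p^*\le4p_j$, inequality (3) holds.

Repeat until the unassigned mass is at most $n^{-r}$. Each step multiplies this mass by at most $1-n^{-\Gamma}$, which gives the bound on $L$. ∎

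In Sections 7.2–7.4 we fix one class $\mathcal C_j$ with $j\ge1$ and write $p=p_j$. Probabilities and expectations over $S$ refer to $\nu$ conditioned on this class. The *load* of a user is

$$
\Lambda(\pi)=k\sum_{x\in X}p(x)\,\pi(x)\ \in[0,k].
$$

### 7.2 Light sets and their exceptional documents

For $I\subset X$ let $w(I)=\prod_{x\in I}6k\,p(x)$. Call $I$ *light* if $\Pr_S[I\subset S]\le w(I)$. The empty set is light. For a light set $I$, its *exceptional documents* are

$$
\mathcal N(I)=\{x\notin I:\ I\cup\{x\}\text{ is not light}\}.
$$

Call a ranking $S$ in the class *regular* if $|S\cap\mathcal N(I)|\le5s$ for every light $I$ with $|I|<r$.

**Lemma 7.** $\Pr_S[S\text{ is not regular}]\le n^{-r}$.

**Proof.** Fix a light $I$ with $|I|<r$, and let $A=\mathcal N(I)$. Sum the definition of $\mathcal N(I)$ over $x\in A$, and then use (3) and the lightness of $I$:

$$
6k\,p(A)\,w(I)\ \le\ \mathbb E_S\big[\,|S\cap A|\cdot\mathbf 1[I\subset S]\,\big]\ \le\ \big(4k\,p(A)+s\big)\,w(I)+k\,n^{-2r}.
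$$

Since $p\ge1/(2n)$, we have $w(I)\ge n^{-(r-1)}$. So the last term is at most $s\,w(I)$, and it follows that $k\,p(A)\le s$.

A second application of (3) gives $\Pr_S[\,|S\cap A|>5s\,]\le n^{-2r}$. There are at most $n^r$ choices of $I$. ∎

### 7.3 Inclusion–exclusion over light sets

We need a standard approximation to a step function. We include the proof because we also use its behavior near zero.

**Lemma 8.** *For $a\in(0,1]$ and an integer $h\ge1$, there is a polynomial $\phi_{a,h}$ of degree at most $8h/\sqrt a$ that maps $[0,1]$ into $[0,1]$ and satisfies*

$$
1-\phi_{a,h}(y)\le17\,y/a\ \ \text{on }[0,1],\qquad \phi_{a,h}(y)\le4^{-h}\ \ \text{on }[a,1].
$$

**Proof.** Let $N=\lceil4/\sqrt a\rceil\le5/\sqrt a$ and write $y=\sin^2\theta$. The normalized Fejér kernel

$$
\beta(y)=\frac{\sin^2N\theta}{N^2\sin^2\theta}=\frac1{N^2}\sum_{i,i'=0}^{N-1}\cos\big(2(i-i')\theta\big)
$$

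is a polynomial in $y$ of degree $N-1$, with values in $[0,1]$. For $y\ge a$ it is at most $1/(N^2y)\le1/16$. Since $1-\cos2i\theta\le2i^2y$ for every integer $i$, we also have $1-\beta(y)\le N^2y/3$.

Let $\phi_{a,h}(y)=\Pr[\mathrm{Bin}(2h,\beta(y))\ge h]$. For $y\ge a$ this is at most $\binom{2h}{h}16^{-h}\le4^{-h}$. Markov's inequality for the number of failures gives $1-\phi_{a,h}(y)\le2(1-\beta(y))\le17y/a$. ∎

Let $\delta=4^{-r}$. For every ranking $S$ in the class, define the *error polynomial*

$$
B_S(\pi)=\delta\sum_{\substack{I\subset S\text{ light}\\ 1\le|I|<r}}\pi(I)\ +\sum_{\substack{I\subset S\text{ light}\\ |I|=r}}\pi(I).
$$

**Lemma 9.** *For every regular $S$ there is a polynomial $A_S$ of degree at most $m_1$ in the variables $(\pi(x))_{x\in S}$ such that, for all users,*

$$
|Z_S-A_S|\le\delta\,(1-Z_S)+B_S. \tag{5}
$$

**Proof.** Fix a total order on $X$. We build a tree whose nodes are light subsets $I\subset S$, each carrying a set $U(I)\subset S$. The root is $\emptyset$, with $U(\emptyset)=S$. At a node with $|I|<r$, put $V(I)=U(I)\setminus\mathcal N(I)$. Its children are the sets $I\cup\{x\}$ for $x\in V(I)$, with

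$$
U(I\cup\{x\})=\{y\in V(I):y>x\}.
$$

Documents are added in increasing order, so distinct nodes are distinct sets. Every node is light by the definition of $\mathcal N$.

For a node with $|I|<r$, let $K(I)$ be the union of the sets $U(I')\cap\mathcal N(I')$ over all nodes $I'$ on the path from the root to $I$, including both ends. Regularity gives $|K(I)|\le5rs$.

Put $Y_\emptyset=Z_S$. For a node $I$ with parent $I^-$, put $Y_I=\pi(I)\,Z_{K(I^-)}\,Z_{U(I)}$. Splitting according to the largest relevant document of $V(I)$ shows that, for $|I|<r$,

$$
Y_I=\pi(I)\,Z_{K(I)}\,Z_{V(I)}=\pi(I)\,Z_{K(I)}-\sum_{x\in V(I)}Y_{I\cup\{x\}}.
$$

Unrolling this recursion gives the identity

$$
Z_S=\sum_{|I|<r}(-1)^{|I|}\,\pi(I)\,Z_{K(I)}+(-1)^r\sum_{|I|=r}Y_I, \tag{6}
$$

where both sums run over nodes of the tree, and $0\le Y_I\le\pi(I)$.

Let $a=1/(5rs)$. With the sum again over nodes, define

$$
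A_S=\sum_{|I|<r}(-1)^{|I|}\,\pi(I)\ \phi_{a,r}\Big(a\sum_{x\in K(I)}\pi(x)\Big). \tag{7}
$$

The argument of $\phi_{a,r}$ is $0$ when $Z_{K(I)}=1$, and lies in $[a,1]$ otherwise. So the factor $\phi_{a,r}(\cdot)$ differs from $Z_{K(I)}$ by at most $\delta(1-Z_{K(I)})$.

Now compare (6) with (7). The root contributes an error of at most $\delta(1-Z_S)$, and all other nodes together contribute at most $B_S$. The degree of $A_S$ is at most $r+8r\sqrt{5rs}\le m_1$. ∎

For each user, the sum of $w(I)\,\pi(I)$ over all sets of size $i$ is at most $(6\Lambda)^i/i!$. The definition of lightness therefore gives

$$
\mathbb E_S\,B_S(\pi)\le\Psi(\Lambda(\pi)),\qquad\text{where }\ \Psi(\Lambda)=\delta\sum_{i=1}^{r-1}\frac{(6\Lambda)^i}{i!}+\frac{(6\Lambda)^r}{r!}. \tag{8}
$$

### 7.4 Users with a large load

The bound (8) is useful only when the load is small. We suppress the other users with a cutoff that can be measured using half of the slots. Put

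$$
\omega(\pi)=\min\{1,\ \Lambda(\pi)/\lambda\},\qquad g=\Big\lfloor\frac{k\lambda}{16\ell^2}\Big\rfloor,\qquad z(\pi)=\big(1-\Lambda(\pi)/k\big)^g .
$$

By (2), $g\ge1$. Note that $z(\pi)$ is the probability that $g$ independent draws from $p$ are all irrelevant to $\pi$.

**Lemma 10.** *There is a polynomial $\chi$ in $z$, mapping $[0,1]$ into $[0,1]$, whose degree $m_2$ satisfies $m_2=O(\Phi)$ and $m_2\,g\le k/2$. For every user,*

$$
1-\chi\le\omega\qquad\text{and}\qquad \chi\cdot\mathbb E_S\,B_S\le2^{1-r}\omega. \tag{9}
$$

**Proof.** Let $a=17g\lambda/k$. Since $\ell\ge r\ge1200\lambda$, we have $a\le\frac12$. Take $\chi=\phi_{a,\ell}(1-z)$. Its degree satisfies $m_2\le2\ell\sqrt{k/(g\lambda)}$. From $g\le k\lambda/(16\ell^2)$ we get $m_2\,g\le k/2$. From $g\ge k\lambda/(32\ell^2)$ we get $m_2\le12\ell^2/\lambda=O(r\ln^2k)=O(\Phi)$.

Since $1-z\le g\Lambda/k$, Lemma 8 gives $1-\chi\le\Lambda/\lambda$. This proves the first inequality in (9). For the second we consider two cases.

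Suppose $\Lambda\ge34\lambda$. Then $\omega=1$ and $1-z\ge1-e^{-2a}\ge a$, so $\chi\le4^{-\ell}\le k^{-2r}$. As $B_S\le k^r$, we obtain $\chi B_S\le2^{-r}$.

Suppose $\Lambda<34\lambda$. Since $r\ge1200\lambda$,

$$
\Psi(34\lambda)\le4^{-r}e^{204\lambda}+(204\,e\lambda/r)^r\le2^{1-r}.
$$

The function $\Psi$ is convex on $[0,\infty)$ and vanishes at zero. Hence $\Psi(\Lambda)\le2^{1-r}\Lambda/(34\lambda)\le2^{1-r}\omega$, and (8) completes the proof. ∎

### 7.5 Putting the pieces together

We now consider all classes at once. Give the remainder $\mathcal C_0$ the uniform distribution $p_0$, and declare its rankings irregular. By Lemmas 6 and 7, the irregular rankings have total mass at most $2n^{-r}$. For $S\in\mathcal C_j$, the symbols $\Lambda$, $\omega$, $z$ and $\chi$ refer to $p_j$.

**Rounding.** For $S\in\mathcal C_j$, the list $\mathrm{Round}(S)$ contains a uniformly random subset of $S$ of size $k-\lceil\gamma k\rceil$, together with $\lceil\gamma k\rceil$ independent draws from $p_j$. Slots freed by repetitions are filled arbitrarily. Define

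$$
v_S=\max\{1-Z_S,\ \omega\},\qquad \bar v=\mathbb E_{S\sim\nu}\,v_S .
$$

If $S$ contains a relevant document, that document is kept with probability at least $1-2\gamma$, by (2). The draws from $p_j$ contain a relevant document with probability at least $1-e^{-\gamma\Lambda}$. This is an increasing concave function of $\Lambda$ that equals $1-\gamma$ at $\Lambda=\lambda$, so it is at least $(1-\gamma)\,\omega$. Therefore

$$
c\ge(1-2\gamma)\,\bar v. \tag{10}
$$

Moreover, $p_j\ge1/(2n)$ for every $j$, so

$$
\bar v\ge\frac{k}{2n\lambda}\qquad\text{whenever }\pi\not\equiv0. \tag{11}
$$

Inequalities (10) and (11) give property (c), provided $W\ge4n\lambda$.

**Surrogates.** Define

$$
u_S=\begin{cases}1-\chi\cdot(A_S-B_S)&\text{if }S\text{ is regular},\\[2pt] \sum_{x\in S}\pi(x)&\text{otherwise}.\end{cases}
$$

Property (a) is clear for irregular rankings, so let $S$ be regular. If $Z_S=0$, then $A_S-B_S\le\delta$ by (5), and hence $u_S\ge1-\delta\ge1-\gamma$. If $Z_S=1$, then $B_S=0$ and $A_S=1$, so $u_S=1-\chi\ge0$. This proves (a).

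For (b), inequalities (5) and (9) show that every regular ranking satisfies

$$
u_S\le1-\chi Z_S+\delta(1-Z_S)+2\chi B_S\le(1+\delta)\,v_S+2\chi B_S .
$$

Average over $S\sim\nu$. By (9), applied in each class, the terms $2\chi B_S$ contribute at most $2^{2-r}\bar v$. By (11), the irregular rankings contribute at most $2n^{-r}k\,\mathbf 1[\pi\not\equiv0]\le8\lambda\,2^{-r}\,\bar v$. Thus

$$
\mathbb E_{S\sim\nu}\,u_S\le\big(1+(5+8\lambda)2^{-r}\big)\,\bar v\le(1+\gamma)\,\bar v,
$$

where we used $r\ge1200\lambda$ and $\lambda\ge1/\gamma$. Together with (10), this proves (b).

**Probes.** Take one probe for each triple $(j,i,I)$ with $0\le j\le L$, $0\le i\le m_2$ and $|I|\le m_1$. It shows $I$ together with $ig$ independent draws from $p_j$. It fits in $k$ slots by (2) and Lemma 10, and its hit probability is $1-z^iZ_I$. The number of probes is at most

$$
(L+1)(m_2+1)\,n^{m_1+1}=e^{O(\Phi)}.
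$$

It remains to express $u_S$ through these probes. For irregular $S$ it is a sum of $k$ singleton probes.

For regular $S$ we use the following fact. If a polynomial of degree $m$ has absolute value at most $1$ on $[0,1]$, then the absolute values of its coefficients sum to at most $3\cdot6^m$. Indeed, its coefficients in the Chebyshev basis $T_i(2y-1)$ are at most $2$ in absolute value, and the absolute coefficients of $T_i(2y-1)$ sum to $T_i(3)\le6^i$.

By this fact and (7), $A_S-B_S$ is a combination of monomials $\pi(I)$ with $|I|\le m_1$, of total absolute weight at most $4k^r6^{m_1}$. Substitute $\pi(I)=\sum_{I'\subset I}(-1)^{|I'|}Z_{I'}$, and expand $\chi$ in powers of $z$. This writes $u_S$ as a combination of the functions $z^iZ_I$, of total absolute weight at most

$$
1+12\,k^r\,12^{m_1}\,6^{m_2}=e^{O(\Phi)}.
$$

At $\pi\equiv0$ all these functions equal $1$, while $u_S=0$. So the coefficients sum to zero, and negating them expresses $u_S$ through the hit probabilities $1-z^iZ_I$. All the bounds above are independent of $\nu$, so a single $W=e^{O(\Phi)}$ works. ∎

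## 8 Proof of Theorem 5 (the exact and greedy benchmarks)

**The metric space.** Let $b=\lceil4T^{d/(kd+2)}\rceil$ and $\Delta=b^{-1/d}$. Arrange $kb$ documents in $k$ rows of length $b$. Distinct documents are at distance $\Delta$ within a row and at distance $1$ across rows. The space is covered by $k$ balls of any radius $\rho\ge\Delta$, and by $kb\le k\rho^{-d}$ balls of any radius $\rho<\Delta$.

**The users.** Let $O=\{o_1,\ldots,o_k\}$ contain one document from each row. Put $\theta=\Delta/8$ and $\tau=\theta/T$. The distribution $P_O$ has four kinds of users.

1. With probability $1/4$, the relevant documents form one uniformly random row.
2. With probability $\theta$, the vector $\pi$ is uniform subject to $\sum_i\pi(o_i)$ being odd.
3. With probability $\tau$, a single document $o_i$ is relevant. Here $i$ is drawn with positive probabilities that strictly decrease in $i$.
4. Otherwise, which happens with probability at least $1/2$, nothing is relevant.

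Every event $\{Z_S=1\}$ has probability at least $1/2$. Two documents in the same row differ in relevance with probability at most $\theta+\tau\le\Delta/4$. Hence (1) holds.

Users of the second kind are uniform on every set of documents that does not contain $O$. So every ranking other than $O$ loses at least $\eta=\theta\,2^{-k}$ relative to $O$.

Once $o_1,\ldots,o_{i-1}$ have been chosen, $o_i$ maximizes the marginal gain from each kind of user. It is the only maximizer for the third kind. Thus $(o_1,\ldots,o_k)$ is the unique greedy ranking.

**Indistinguishability.** Obtain $P'_O$ from $P_O$ by replacing users of the third kind with users of the fourth kind. Over $T$ rounds, this changes the law of the interaction by at most $\tau T\le1/8$ in total variation. Obtain $P_0$ from $P'_O$ by dropping the parity condition. Then $P_0$ does not depend on $O$.

Let $N_O$ count the rounds in which the algorithm shows $O$, in any order. There are $b^k$ choices of $O$, so we can fix one with $\mathbb E_{P_0}N_O\le T/b^k\le T/4$.

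The feedback has the same law under $P_0$ and $P'_O$ unless $O$ is shown. When $O$ is shown, probability $\eta$ moves from "no click" to "click in slot $k$". Under either distribution, these outcomes have probability at least $1/2$ and $1/(4k)$ respectively. Bounding the KL divergence by the $\chi^2$ divergence, each such round contributes at most $(4k+2)\eta^2\le6k\eta^2$.

By the chain rule and Pinsker's inequality, the total variation distance between the two interactions is at most

$$
\sqrt{3k\,\eta^2\,T/b^k}\le\sqrt{3k\,4^{-k}/64}\le\tfrac18,
$$

where we used $\Delta^2T\le b^k$. Hence $\mathbb E_{P_O}N_O\le T/2$, and the performance is at most $\mathrm{OPT}-\eta/2$. Finally, $\eta/2=2^{-k-4}\Delta$ and $\Delta\ge5^{-1/d}\,T^{-1/(kd+2)}$. ∎

## 9 Further directions

The main open question is whether the loss in Theorem 2 can be made polynomial in $n$ and $k$ for fixed $\varepsilon$. We know of no superpolynomial lower bound.

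A natural attempt is to apply our construction recursively to the exceptional documents, in place of the polynomial of degree $O_\varepsilon(\sqrt s)$. The obstacle is the load. Users with a large load on the whole ranking can be served with a few spare slots. A user may also have a large load on just one of the many exceptional sets, and there are not enough spare slots to serve each of these sets separately.

It would also be useful to identify conditions on the user distribution under which convergence to the greedy optimum escapes the rate of Theorem 5.
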